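# On the Worst-Case Speed of Value Iteration under the Anthonisse–Tijms Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that a finite Markov decision model has a state which is reached in mean time at most $H$ under every stationary policy, and which has a self-loop of probability at least $\beta$ under every action. For fixed $\beta\in(0,1)$ and $H\to\infty$ we find the exact limit of the worst relative error of undiscounted value iteration after $tH^3$ steps. It is attained by a chain without decisions, and the worst exponential rate is asymptotic to $2\pi^2\beta(1-\beta)^{-2}H^{-3}$. If the loop is required only of one action attaining the maximum in the optimality equation, the worst rate is asymptotically at most four times smaller, and exactly four times smaller for $\beta=\frac12$. By contrast, bounds derived from White's condition may need exponentially many steps in $H$.

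KEY WORDS & PHRASES: *Dynamic programming, value iteration, White's condition, rate of convergence, renewal theory, reflection coupling.*

## 1. INTRODUCTION

We work with a Markov decision model having finitely many states, finite action sets $A(i)$, rewards $c(i,a)$ and transition probabilities $q(j|i,a)$. From an arbitrary vector $v_0$, value iteration computes
$$v_{n+1}(i)=\max_{a\in A(i)}\Big\{c(i,a)+\sum_jq(j|i,a)v_n(j)\Big\}.$$

Write $P(f)$ for the transition matrix of a stationary policy $f$. WHITE [11] assumed that, in all products of $\nu$ such matrices, one fixed column is bounded below by some $\alpha>0$. Then $v_n-ng$, with $g$ the maximal average reward, converges with error $O((1-\alpha)^{\lfloor n/\nu\rfloor})$. ANTHONISSE and TIJMS [2] derived White's condition from the following one, which we state with parameters $H\in\{1,2,\dots\}$ and $\beta\in(0,1)$.

**THE ANTHONISSE–TIJMS CONDITION:** *For some state $r$,*

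(a) *under every stationary policy the mean time to reach $r$ from any other state is at most $H$;*

(b) *$q(r|r,a)\ge\beta$ for every $a\in A(r)$.*

Part (a) holds for some $H$ exactly when each $P(f)$ has one recurrent class and that class contains $r$.

Under (a) the optimality equation has a solution $(g,h)$, which we fix. This means that the numbers
$$\Delta(i,a)=g+h(i)-c(i,a)-\sum_jq(j|i,a)h(j)$$
satisfy $\min_a\Delta(i,a)=0$ for each $i$. A stationary policy $f^*$ is *conserving* if $\Delta(i,f^*(i))=0$ for all $i$. The error $e_n=v_n-ng-h$ obeys
$$e_{n+1}(i)=\max_a\Big\{-\Delta(i,a)+\sum_jq(j|i,a)e_n(j)\Big\}.\tag{1}$$
So $\max e_n$ is nonincreasing and $\min e_n$ is nondecreasing. Their difference $\operatorname{sp}(e_n)$ bounds the distance from $v_n-ng$ to its limit.

Let $W_H(n)$ be the supremum of $\operatorname{sp}(e_n)/\operatorname{sp}(e_0)$ over all models satisfying (a) and (b), with any number of states and actions, any rewards and any $v_0$. This sequence is submultiplicative, so the worst exponential rate is
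$$\gamma_H=\lim_{n\to\infty}\frac{-\log W_H(n)}n=\sup_{n\ge1}\frac{-\log W_H(n)}n.\tag{2}$$

FEDERGRUEN, SCHWEITZER and TIJMS [6] weakened White's condition to a scrambling condition on products of policy matrices. SCHWEITZER and FEDERGRUEN [10] proved that convergence is geometric whenever it occurs. For a unique optimal policy that is unichain and aperiodic, MUSTAFIN, SHENG and BAUMANN [8] give a rate that depends on the gap between optimal and other actions.

Without decisions the problem belongs to renewal theory. BAXENDALE [3] bounded the rate in terms of $\beta$ and an exponential moment of the return time, and BEDNORZ [4] improved the bound. Baxendale also showed that his bound has the right order of magnitude. For this he used a long cycle with one loop, whose rate he found to be asymptotic to $2\pi^2\sigma^2H^{-3}$, where
$$\sigma^2=\beta/(1-\beta)^2 .$$

We ask whether anything allowed by (a) and (b) converges more slowly than this cycle. In particular, can decisions cancel the small amount of randomness supplied by the loop? A suitable sequence of policies can do so for a time exponential in $H$, as our last example shows. Nevertheless, Theorem 2 proves that for value iteration the cycle is asymptotically the worst case at every fixed accuracy:
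$$\lim_{H\to\infty}W_H(\lfloor tH^3\rfloor)=\Phi(4\sigma^2t),\qquad
\Phi(s)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2\pi^2s/2}.\tag{3}$$
Here $\Phi(s)$ is the probability that standard Brownian motion stays in $(-\frac12,\frac12)$ up to time $s$. Theorem 1 gives an explicit bound for every $H$. Theorem 3 shows that the words "for every $a$" in (b) can be worth a factor of four in the asymptotic rate, and no more.

The proofs borrow three ideas. These are reflection coupling (LINDVALL and ROGERS [7]), the use of a modulus of continuity for nonlinear diffusion equations (ANDREWS and CLUTTERBUCK [1]), and the use of norms of killed operators to catch a moving target (OLIVEIRA [9]).

## 2. RESULTS

In proving upper bounds we add a constant to $v_0$ and rescale, so that $\min e_0=0$ and $\max e_0=1$. Then $0\le e_n\le1$ for all $n$. We put $u_n=e_n(r)$ and regard $\Delta$ as a cost.

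Let $X_s$ and $a_s$ be the state and action at time $s$, and let $\tau=\min\{s\ge0:X_s=r\}$. Backward induction in (1) gives, for $0\le j\le m$,
$$e_m(i)=\max E_i\Big[e_{m-\tau\wedge j}(X_{\tau\wedge j})-\sum_{s<\tau\wedge j}\Delta(X_s,a_s)\Big],\tag{4}$$
where the maximum is over all policies, stationary or not.

All these policies satisfy $E_i\tau\le H$. Indeed, take a stationary $f$ whose mean hitting times $T(i)$ have the largest sum. Then $T(i)\ge1+\sum_jq(j|i,a)T(j)$ for all $i\ne r$ and all $a$, since otherwise changing $f(i)$ to $a$ would increase the sum. Iterating this inequality proves the claim.

Applying the claim after $k$ steps gives $E(\tau-k)^+\le HP(\tau>k)$. Since $P(\tau>k)=E(\tau-k)^+-E(\tau-k-1)^+$, every policy satisfies
$$P(\tau>k)\le E(\tau-k)^+\le H(1-1/H)^k,\qquad E\tau^2\le2H^2.\tag{5}$$

We begin with the explicit bound, which needs aperiodicity of just one policy.

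**THEOREM 1.** *Assume (a), and let $f^*$ be a conserving policy for which $r$ is aperiodic. Let $(p_w)_{w\ge1}$ be the law of the return time to $r$ under $f^*$, let $\mu\le H+1$ be its mean, and put*
$$\kappa=\inf_{0<x\le\pi}\sum_wp_w\frac{1-\cos wx}{1-\cos x}.$$
*Then $\kappa>0$ and*
$$\operatorname{sp}(e_n)\le2^{-\lfloor\kappa n/(256\mu H^2)\rfloor}\operatorname{sp}(e_0)\qquad\text{for all }n\ge0.$$
*Moreover $\kappa\ge p_1$, so $\kappa\ge\beta$ under (b).*

**PROOF.** The sum defining $\kappa$ is continuous on $(0,\pi]$, and positive there by aperiodicity. Its lower limit at $0$ is at least $1$. Hence $\kappa>0$. Clearly $\kappa\ge p_1$, and taking $x=\pi$ gives $\kappa\le1$.

Set $u_m=0$ for $m<0$, and let $x_m=1-u_m$. Following $f^*$ until the first return to $r$ shows that $0\le x_m\le\sum_wp_wx_{m-w}$. Therefore
$$\sum_wp_w(x_{m-w}-x_m)^2\le\sum_wp_wx_{m-w}^2-x_m^2 .$$
Summed over $0\le m\le n$, the right side telescopes to at most $\sum_wwp_w$. With $D(w)=\sum_{m\in\mathbb Z}(u_m-u_{m-w})^2$ we obtain
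$$\sum_wp_wD(w)\le\mu.\tag{6}$$
The integers $w$ with $D(w)<\infty$ form a group, so $D(1)<\infty$ by aperiodicity. Parseval's identity for the sequence $(u_m-u_{m-1})$ now turns (6) into $\kappa D(1)\le\mu$.

Put $d_m=|u_m-u_{m-1}|$ for $m\ge1$, $d_0=1$, and $d_m=0$ for $m<0$. In (4) with $j=m$, the terminal value differs from $u_m$ by at most $\sum_{k<\tau}d_{m-k}$. Drop the costs for an upper bound, and use $f^*$ for a lower bound. By (5) this gives
$$\operatorname{sp}(e_m)\le2\sum_{k\ge0}Q_kd_{m-k},\qquad Q_k=\min\{1,\,2H^2/(k+1)^2\}.$$
As $\sum_kQ_k\le2\sqrt2H$, Young's convolution inequality yields
$$(n+1)\operatorname{sp}(e_n)^2\le\sum_{m\ge0}\operatorname{sp}(e_m)^2\le32H^2(1+\mu/\kappa)\le64\mu H^2/\kappa.\tag{7}$$
Thus $\lfloor256\mu H^2/\kappa\rfloor$ steps halve the span, from any initial vector. $\square$

In particular, if $r$ satisfies (a) and is aperiodic for every $P(f)$, the rate is bounded below independently of the rewards. This covers the three-state example of [2], where White's condition fails.

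We shall also consider the following weaker form of (b):

(b′) *$q(r|r,f^*(r))\ge\beta$ for some conserving policy $f^*$.*

For the asymptotic results fix $t>0$ and $0<\varepsilon<1$, and put
$$n=\lfloor tH^3\rfloor,\qquad J=\lceil H^{1.1}\rceil,\qquad n_0=J\lceil H^{1.5}\rceil,\qquad\theta=\beta/(1-\beta).$$
The symbols $O$ and $o$ refer to $H\to\infty$. They may depend on the fixed parameters but are uniform over models.

By (5), $P(\tau\ge J)\le\zeta:=H(1-1/H)^{J-1}$, which decreases faster than any power of $H$. So (4) gives
$$\min_{m-J<k\le m}u_k-\zeta\le e_m(i)\le\max_{m-J<k\le m}u_k+\zeta\qquad(m\ge J).\tag{8}$$
The next lemma says that slow convergence forces $u$ to be nearly periodic.

**LEMMA.** *Assume (a) and (b′), and let $H$ be large. Either*
$$\operatorname{sp}(e_n)^2\le192\varepsilon/(\beta t),\tag{9}$$
*or there are an integer $\ell\in[\varepsilon H,(1+3\varepsilon)H]$ and a number $\eta=O(H^{-1/4})$ such that*
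$$|u_{m+1}-u_m|\le\eta,\qquad|u_{m+\ell}-u_m|\le\eta\qquad\text{for all }m\ge n_0.\tag{10}$$

**PROOF.** If $\mu<3\varepsilon H$, then (7) gives (9). Otherwise let $R$ be the return time under $f^*$, and let $k=\lceil\varepsilon H\rceil\le2\varepsilon H$. Then
$$\varepsilon H\le\mu-k\le E(R-k)^+\le HP(R>k).$$
Given $R>k$, the variable $R-k$ has mean at most $H$. Markov's inequality therefore gives
$$P\big(k<R\le k+(1+\varepsilon)H\big)\ge\varepsilon^2/2.$$
By (6), some $\ell$ in this range has $D(\ell)=O(H)$. Also $D(1)\le\mu/\beta=O(H)$.

Let $w\in\{1,\ell\}$ and $N_m=\max_i|e_{m+w}(i)-e_m(i)|$. By (1), $N_m$ is nonincreasing. By (4) with $j=J$,
$$N_m\le\zeta+\max_{m-J<k\le m}|u_{k+w}-u_k|\qquad(m\ge J).$$
Using this for $m=J,2J,\dots,n_0$, we find $H^{1.5}\big((N_{n_0}-\zeta)^+\big)^2\le D(w)$. Hence $N_{n_0}=O(H^{-1/4})$, which proves (10). $\square$

Since $\eta J/\ell=o(1)$, it follows from (10) that
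$$u_k-u_{k'}=o(1)\quad\text{whenever }k,k'\ge n_0,\ \ |k-k'|\le2J,\ \ k\equiv k'\pmod\ell.\tag{11}$$

We can now prove the main result.

**THEOREM 2.** *Fix $\beta\in(0,1)$. For the class of models satisfying (a) and (b), formula (3) holds for every $t>0$, and*
$$\lim_{H\to\infty}H^3\gamma_H=2\pi^2\sigma^2.$$
*Both limits are unchanged if only models with one action in each state are admitted.*

**PROOF.** Steps 1 to 3 give the upper bound in (3). In them we assume (10).

*Step 1: separating the loop from the decisions.* By (b),
$$q(j|r,a)=\beta1_{\{j=r\}}+(1-\beta)q'(j|a)$$
with $q'(\cdot|a)$ a probability vector. An *excursion* starts by choosing $a\in A(r)$, paying $\Delta(r,a)/(1-\beta)$ and moving according to $q'(\cdot|a)$. It continues under any policy, with costs $\Delta$, until the state is $r$. Let $Y\ge1$ be its length and $C\ge0$ its expected cost.

For bounded sequences $\psi=(\psi_m)_{m\in\mathbb Z}$ define
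$$(L\psi)_m=\sup\{E\psi_{m-Y}-C\},\qquad(G\psi)_m=(1-\beta)\sum_{k\ge0}\beta^k\psi_{m-k},$$
the supremum being over all ways of conducting an excursion. The geometric law in $G$ has mean $\theta$ and variance $\sigma^2$. Both operators are monotone, and both commute with shifts and with adding constants. Since $f^*$ has $C=0$, both preserve the bounds $0\le\psi\le1$.

Put $\varphi_m=u_m$ for $m\ge n_0$ and $\varphi_m=\varphi_{m+\ell}$ for $m<n_0$. Then
$$|\varphi_{m+1}-\varphi_m|\le2\eta,\qquad|\varphi_{m+\ell}-\varphi_m|\le\eta\qquad(m\in\mathbb Z).\tag{12}$$
Fix an integer $b\ge1$. Let $K\sim tH^2$ be the largest multiple of $b$ with $KH\le n-3n_0$, and put $z=(GL)^K\varphi$. We claim that
$$u_m=z_m+o(1)\qquad\text{uniformly for }m\ge n-J.\tag{13}$$

By (1), $u_m=\beta u_{m-1}+(1-\beta)y_m$, where
$$y_m=\max_a\Big\{-\frac{\Delta(r,a)}{1-\beta}+\sum_jq'(j|a)e_{m-1}(j)\Big\}.$$
For $m>n_0$, (4) expresses $y_m$ as the optimal value of an excursion cut off after $m-n_0$ steps. Costs are nonnegative, and an unfinished excursion can be completed at no cost by $f^*$. Hence
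$$|y_m-(L\varphi)_m|\le\sup P(Y>m-n_0).\tag{14}$$

Let $\delta=H^{-2}$. From (5) and the identity
$$x^\tau=1+(x-1)\tau+(x-1)^2\sum_{k\ge1}x^{k-1}(\tau-k)^+$$
we get $Ee^{\delta Y}\le e^{\delta(H+O(1))}$. Thus $GL$ has Lipschitz constant at most $e^{\delta(H+O(1))}$ for the weighted norm
$$\|\psi\|=\sup_me^{\delta(m-n_0)}|\psi_m|.$$
Moreover $\|\varphi-GL\varphi\|=O(1)$. For indices $m\le n_0$ the required bound is trivial. For $m>n_0$ it follows by unrolling the recursion for $u_m$ down to $n_0$ and using (14) with Markov's inequality.

Telescoping now gives, for $m\ge n-J$,
$$|u_m-z_m|\le O(K)e^{\delta(KH+O(K)+n_0-m)}\le O(K)e^{-\delta n_0}=o(1).$$
This is (13).

*Step 2: collecting the loops in blocks.* A supremum of averages is at most the average of the suprema, so $LG\psi\le GL\psi$. Put $U=G^b$, $V=L^b$ and $k=K/b$. Repeated interchange gives $VU\le(GL)^b\le UV$, and hence
$$(VU)^k\varphi\le z\le(UV)^k\varphi.$$

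For $d\in\mathbb Z$ let $\omega_\psi(d)=\sup_m(\psi_m-\psi_{m+d})$. A monotone operator that commutes with shifts and constants cannot increase $\omega_\psi(d)$. So the increments of $z$, like those of $\varphi$, are at most $2\eta$ in absolute value. Consequently $U$ changes either sequence by at most $\eta_1=2b\theta\eta$, and
$$z\le(UV)^k\varphi\le(UV)^kU\varphi+\eta_1=U(VU)^k\varphi+\eta_1\le Uz+\eta_1\le z+2\eta_1.\tag{15}$$
The error in (15) is $o(1)$ regardless of the number of blocks.

*Step 3: reflection.* Let $Q$ be the quantile function of a sum of $b$ independent variables with the geometric law above. Put $S=Q(\Theta)$ and $S'=Q(1-\Theta)$, with $\Theta$ uniform on $(0,1)$. Then $\xi=S-S'$ has mean zero and exponential tails. Write its variance as $bs_b^2$.

By the central limit theorem, the standardized quantile functions converge pointwise to the normal one. As their second moments all equal $1$, they also converge in $L^2(0,1)$. The symmetry of the normal law then gives
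$$s_b^2\to4\sigma^2\qquad(b\to\infty).\tag{16}$$

For every $\psi$,
$$(U\psi)_m-(U\psi)_{m+d}=E[\psi_{m-S}-\psi_{m+d-S'}]\le E\,\omega_\psi(d+\xi).$$
So the modulus $\omega_j$ of $(UV)^j\varphi$ satisfies $\omega_{j+1}(d)\le E\omega_j(d+\xi)$. By (12) it also satisfies
$$\omega_j(d)\le\omega_0(d)\le\min\big\{1,\ 2\eta\big(1+\operatorname{dist}(d,\{0,\ell\})\big)\big\}.$$

Run a random walk from $d\in[0,\ell)$ with independent steps $\xi_1,\xi_2,\dots$ distributed as $\xi$, and stop it when it is first outside $(0,\ell)$. The two inequalities give
$$\omega_k(d)\le P\big(\text{the walk stays in }(0,\ell)\text{ for }k\text{ steps}\big)+2\eta\Big(1+E\max_{j\le k}|\xi_j|\Big).$$
The last term is $O(\eta\log H)=o(1)$.

Apply Donsker's theorem along subsequences on which $d/H$ converges. Brownian motion is most likely to stay in an interval when started at its midpoint. Therefore
$$\max_{0\le d<\ell}\omega_k(d)\le\Phi\big(s_b^2t/(1+3\varepsilon)^2\big)+o(1).\tag{17}$$

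Given $m,m'\in(n-J,n]$, choose $d\in[0,\ell)$ with $m+d\equiv m'\pmod\ell$. By (11), (13) and (15), $u_m-u_{m'}\le\omega_k(d)+o(1)$. By (8), the right side of (17) therefore bounds $\operatorname{sp}(e_n)$. Allowing for the alternative (9), we obtain
$$\limsup_{H\to\infty}W_H(n)\le\max\Big\{\sqrt{192\varepsilon/(\beta t)},\ \Phi\big(s_b^2t/(1+3\varepsilon)^2\big)\Big\}.$$
Let $b\to\infty$ and $\varepsilon\to0$. By (16) this proves the upper bound in (3).

*Step 4: the cycle.* Take states $0,\dots,H$, with $r=0$ and zero rewards, so that $e_n=v_n$. State $i\ge1$ moves to $i-1$. State $0$ loops with probability $\beta$ and otherwise moves to $H$.

Put $\lambda=H+1+\theta$. From $i\ge1$ the chain enters $0$ at the times $T_j=i+j\lambda+Z_j$, $j\ge0$, where $Z_j$ is a sum of $j$ independent centred geometric variables. For $j_0=\lfloor n/\lambda\rfloor$, the variable $Z_{j_0}/\lambda$ converges in law to a centred normal variable $N$ of variance $\sigma^2t$.

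Entrances are more than $H$ apart, so the indices of the entrances adjacent to time $n$ differ from $j_0$ by amounts bounded in probability. Away from $0$, the state is the time remaining until the next entrance. Hence
$$X_n\equiv i-n+Z_{j_0}\pmod\lambda$$
up to an error bounded in probability.

Let $v_0(j)=1$ if $\cos(2\pi j/\lambda)>0$, and $v_0(j)=0$ otherwise. Choose $i$ and $i'$ so that $(i-n)/\lambda$ and $(i'-n)/\lambda$ tend to $0$ and $\frac12$ modulo $1$. The Fourier series of the square wave gives
$$v_n(i)-v_n(i')\to E\operatorname{sgn}\cos(2\pi N)=\Phi(4\sigma^2t).$$
This completes the proof of (3).

*Step 5: the rate.* From (2) and (3), letting $t\to\infty$, we get $\liminf H^3\gamma_H\ge2\pi^2\sigma^2$.

For the reverse inequality we repeat the computation in [3, Section 3.1]. The vector $(e^{sj})_{0\le j\le H}$ is an eigenvector of the cycle, with eigenvalue $e^{-s}$, if
$$(H+1)s+\Lambda(s)=2\pi\mathrm i,\qquad\Lambda(s)=\log\frac{1-\beta}{1-\beta e^s}=\theta s+\tfrac12\sigma^2s^2+O(|s|^3).$$
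The contraction principle gives a solution $s=O(1/H)$. Substitution shows that $s=2\pi\mathrm i/\lambda+O(H^{-3})$, and then that
$$\operatorname{Re}s=2\pi^2\sigma^2/\lambda^3+O(H^{-4}).$$
Using the real and imaginary parts of the eigenvector as $v_0$ gives $\gamma_H\le\operatorname{Re}s$. $\square$

Step 1 used the loop of every action at $r$. The next theorem measures what is lost without this. Define $W'_H$ and $\gamma'_H$ as before, with (b′) in place of (b).

**THEOREM 3.** *For every fixed $\beta\in(0,1)$,*
$$\liminf_{H\to\infty}H^3\gamma'_H\ge\pi^2\sigma^2/2.$$
*For $\beta=\frac12$ the limit exists and equals this bound, so that $\gamma_H/\gamma'_H\to4$.*

**PROOF.** Let $t\ge2$, assume (10), and put $M=\max e_n$. For $n_0+J\le m\le n$ we have $\max e_m\ge M$. By (8) and (11), the interval $(m-\ell,m]$ then contains an index $k$ with $u_k\ge M-\eta_2$, where $\eta_2=o(1)$. Hence the set
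$$B=\{k\in(n_0+J,n]:u_k\ge M-\eta_2\}\ \cup\ \big(\mathbb Z\setminus(n_0+J,n]\big)$$
meets every set of $\ell$ consecutive integers.

Follow $f^*$ from any state $i$. Call a visit to $r$ at time $s$ a *hit* if $n-s\in B$. Stopping at the first hit gives
$$M-e_n(i)\le\eta_2+P(\text{no hit before time }n-n_0-J).\tag{18}$$

After time $\tau$, split the path into holding periods and excursions as in Step 1, using only the action $f^*(r)$. The numbers $\Gamma_1,\Gamma_2,\dots$ of loops in the holding periods are independent geometric variables, and are independent of $\tau$ and of the excursions. Put $K=\lfloor(n-3n_0)/H\rfloor$. By (5) and Chebyshev's inequality, the first $K$ periods end before time $n-n_0-J$ with probability $1-o(1)$.

Condition on $\tau$ and the excursion lengths, and put $x_j=-(\Gamma_1+\dots+\Gamma_j)$. There is no hit in period $j$ exactly when $[x_j,x_{j-1}]$ avoids a certain fixed translate of $B$. We therefore estimate the killed operator
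$$(G_B\varphi)_m=E\big[\varphi_{m-\Gamma_1};\ [m-\Gamma_1,m]\cap B=\emptyset\big]$$
on square-summable sequences.

The sequence $\psi=G_B\varphi$ vanishes on $B$ and satisfies $\psi_m-\beta\psi_{m-1}=(1-\beta)\varphi_m$ off $B$. Squaring and summing over $m\notin B$ gives
$$\|\varphi\|_2^2\ge\|\psi\|_2^2+\sigma^2\Big[\sum_{m\notin B}(\psi_m-\psi_{m-1})^2+(1-\beta)\sum_{m\in B}\psi_{m-1}^2\Big].$$

We use the discrete Wirtinger inequality of FAN, TAUSSKY and TODD [5]: if $y_0=y_p=0$, then
$$\sum_{j=1}^p(y_j-y_{j-1})^2\ge4\sin^2\frac{\pi}{2p}\,\sum_{j=0}^py_j^2.$$
Between consecutive points of $B$, replace the last increment of $\psi$ by $l_0=\lceil1/(1-\beta)\rceil$ equal increments. Their squares sum to at most the corresponding term in the bracket. Applying the inequality to each resulting piece yields
$$\|G_B\|_{2\to2}^2\le\Big(1+4\sigma^2\sin^2\frac{\pi}{2(\ell+l_0)}\Big)^{-1}.\tag{19}$$
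The same bound holds for every translate of $B$.

By the central limit theorem,
$$P\big(|x_K+K\theta|>\pi\sigma^2tH\big)\le2e^{-\pi^2\sigma^2t/2}+o(1).$$
On the complementary event, ignore the first $H^2$ periods. The law of $x_{H^2}$ has $2$-norm $O(H^{-1/2})$ by the local limit theorem. The indicator of the permitted range of $x_K$ has $2$-norm at most $(2\pi\sigma^2tH+1)^{1/2}$. The probability of ending in this range without a hit is at most the inner product of that law with the image of that indicator under $K-H^2$ killed operators. Thus (18) and (19) give
$$\operatorname{sp}(e_n)\le C_\beta\sqrt t\,\exp\Big(-\frac{\pi^2\sigma^2(t-1)}{2(1+3\varepsilon)^2}\Big)+o(1),$$
where $C_\beta$ depends only on $\beta$. Allowing for (9) and letting $\varepsilon\to0$, we find
$$\limsup_{H\to\infty}W'_H(n)\le C_\beta\sqrt t\,e^{-\pi^2\sigma^2(t-1)/2}.$$
The first assertion follows from the analogue of (2) as $t\to\infty$.

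Now let $\beta=\frac12$, so that $\sigma^2=2$. Take $H\ge2$, states $0,\dots,H$ and zero rewards, and let $i\ge1$ move to $i-1$. At $r=0$ there are two actions. The first moves to $0$ or $H-1$, each with probability $\frac12$. The second moves to $H$. Conditions (a) and (b′) hold.

Put $p=H+1$ and $\rho=(\cos(\pi/p))^{2/p}$. For $m\equiv j\pmod p$ with $0\le j<p$, define
$$\psi_m=\rho^{\,m+j(p/2-1)}\sin(\pi j/p).$$
For $j\ne0$ the addition formula for the sine gives
$$\tfrac12\psi_{m-1}+\tfrac12\psi_{m-H}=\rho^{-p/2}\cos(\pi/p)\,\psi_m=\psi_m\le\psi_{m-p}.$$
For $j=0$ we have $\psi_m=\psi_{m-p}=0$. In both cases
$$\psi_m=\min\{\tfrac12\psi_{m-1}+\tfrac12\psi_{m-H},\ \psi_{m-p}\}.$$
So $v_m(i)=-\psi_{m-i}$ solves the value iteration equations, and its span is of exact order $\rho^m$. Therefore $\gamma'_H\le-\log\rho\sim\pi^2/H^3$, as required. $\square$

We end with an example showing that White's condition cannot give a bound polynomial in $H$. Let $H=2p$ with $p\ge2$, take states $0,\dots,H$, and let $i\ge1$ move to $i-1$. At $r=0$, action $k\in\{1,\dots,H\}$ loops with probability $\beta$ and otherwise moves to $k$. Conditions (a) and (b) hold.

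At time $m$ use the policy $f_m$ with
$$f_m(0)=2p-1-(m\bmod p).$$
A path that enters $0$ at time $jp$ and loops fewer than $p$ times makes its next entrance at time $(j+2)p$. The decisions thus cancel the delay exactly.

Start two paths at states $p$ and $2p$. Until one of them makes $p$ consecutive loops, their entrance times are respectively odd and even multiples of $p$, and their sets of possible states at any given time are disjoint. So two rows of $P(f_0)\cdots P(f_{n-1})$ have total variation distance at least $1-2n\beta^p$. Every pair $(\nu,\alpha)$ for which White's condition holds must therefore satisfy
$$(1-\alpha)^{\lfloor n/\nu\rfloor}\ge1-2n\beta^{H/2}.$$
The same obstruction applies to any bound on the distance between rows that is valid for all products. Such a bound needs at least $\frac14\beta^{-H/2}$ steps to reach $\frac12$. By Theorem 1, value iteration in this model halves its error within $256H^2(H+1)/\beta$ steps, whatever the rewards.
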